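\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The cost of positive approximations of inverse fractional powers
of SPD M-matrices with a fixed number of shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational methods for fractional diffusion replace $\calA^{-\alpha}$,
$0<\alpha<1$, by $R(\calA)$. The degree of $R$ counts linear solves and
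matrix-vector products, and the number $q$ of its distinct finite poles
counts factorizations. We call $R$ positive if $R(\calA)$ is entrywise
nonnegative for every symmetric M-matrix with spectrum in $(0,1]$.
Harizanov and Margenov proved that the diagonal BURA approximations are
positive, but these need a new factorization for every solve.

We study the least degree of a positive approximation with relative error
$\eps$ on $[1/\kappa,1]$ when $q$ is fixed. As $\kappa\to\infty$ and
$\eps\to0$, it is at least
$(\gamma_q-o(1))\kappa^{1/(2q+1)}\log(1/\eps)$, where $\gamma_q$ is given
explicitly in terms of the root of $\cos\varphi=\varphi$. A construction
attains the order when $\eps$ is bounded by a fixed negative power of
$\kappa$, and the constant when $\log(1/\eps)/\log\kappa\to\infty$.
Without positivity, half of this exponent suffices. For polynomials we find
the exact geometric rate for every $\kappa>1$. It exceeds the rate of the
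binomial series by a factor that tends to $\pi/2$ as $\kappa\to\infty$.
\end{abstract}

\section{Introduction}\label{s1}

Finite difference and lumped finite element discretizations of spectral
fractional diffusion problems lead to linear systems
\[
\calA^\alpha\mathbf u=\mathbf f,\qquad 0<\alpha<1,
\]
with a sparse symmetric positive definite (SPD) matrix $\calA$; see the
survey \cite{HLM}. On suitable meshes the off-diagonal entries of $\calA$
are nonpositive, so that $\calA$ is an M-matrix. We call it normalized if
its spectrum lies in $(0,1]$. The matrix $\calA^{-\alpha}$ is then entrywise
nonnegative, which is a discrete maximum principle. One would like an
approximation $R(\calA)$, with $R$ rational, to have the same property.

Two numbers describe the cost of $R(\calA)\mathbf f$. By partial fractions,
a function of degree $n$ is applied with $n$ operations, each a product with
$\calA$ or a solve with a shifted matrix $\calA+\sigma I$. The number $q$ of
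distinct shifts is the number of factorizations or preconditioners that must
be built. Three lines of earlier work (A1--A3) bear on the relation between
$n$, $q$ and positivity.

\begin{itemize}
\item[\bf A1] Positive approximations with one shift per solve.

The method of \cite{HLMMV} uses the best uniform rational approximation
(BURA) of $t^{1-\alpha}$ on $[0,1]$. Harizanov and Margenov \cite{HM} proved
that its diagonal version is nonnegative on all normalized SPD M-matrices,
with error $O(e^{-2\pi\sqrt{(1-\alpha)n}})$ in a weighted norm. Positivity
also holds for the later method of \cite{HLMMP}, whose error bound is
independent of the mesh, and for the quadratures of \cite{BP}. In these
methods every partial fraction is nonnegative, and $q=n$. At the other
extreme, $q=0$, it is argued informally in \cite{HM} that polynomial
techniques are unlikely to give positive approximations.

\item[\bf A2] Repeated shifts without sign conditions.

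Approximation with prescribed poles goes back to Walsh \cite{Walsh}. Its
use for Markov functions of matrices, including $\calA^{-\alpha}$, is
analyzed in \cite{BR}, and cyclically repeated poles are used to save
factorizations in \cite{BCKS}. Recent asymptotics for the exponential with
one repeated pole are given in \cite{XZ}. These estimates do not control
the signs of the entries.

\item[\bf A3] Constraints on the coefficients.

Micchelli and Willoughby \cite{MW} characterized the functions that preserve
nonnegativity of symmetric matrices. The resulting condition, absolute
monotonicity, is also known to restrict rational time stepping; see, e.g.,
\cite{LK}. For the Chebyshev problem with a bound on the $\ell^1$ norm of
the coefficients, which is close to our polynomial case, upper bounds and
some exact solutions are obtained in \cite{BTA}.
\end{itemize}

We ask how far the number of shifts in the theorem of \cite{HM} can be
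reduced while its conclusion is kept. Let $n_q^+(\kappa,\eps)$ be the least
degree of a rational function that has at most $q$ distinct finite poles,
approximates $t^{-\alpha}$ on $[1/\kappa,1]$ with relative error $\eps$, and
is nonnegative on all normalized SPD M-matrices. Let $\varphi=0.739085\ldots$
be the root of $\cos\varphi=\varphi$, and put
\begin{equation}\label{gamma}
\vartheta=1-\sin\varphi=0.32638\ldots,\qquad
\gamma_q=\frac2\pi\,(2q+1)\Bigl(\frac\vartheta8\Bigr)^{2q/(2q+1)}.
\end{equation}
We prove that, for fixed $\alpha$ and $q$,
\[
n_q^+(\kappa,\eps)\sim\gamma_q\,\kappa^{1/(2q+1)}\log\frac1\eps
\qquad\text{as }\ \kappa\to\infty,\quad
\frac{\log(1/\eps)}{\log\kappa}\to\infty .
\]
The lower bound requires only $\kappa\to\infty$ and $\eps\to0$, and it allows
complex poles. The exponent $1/(2q+1)$ is twice the exponent $1/(4q+2)$ of
the classical unconstrained construction. For $q\ge1$ it is smaller than
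$1/(q+1)$, which we show to be optimal when positivity holds term by term,
as in A1. To our knowledge, neither the exponent nor the constant for
positive approximations has been determined before.

Section~\ref{s2} describes positive rational functions and supplies a
positive basis for a repeated pole. Section~\ref{s3} solves the two extremal
problems behind the constant $\gamma_q$. The lower bounds are proved in
Section~\ref{s4}. The construction and the main theorem are in
Section~\ref{s5}. Consequences and concluding remarks follow.

\section{Positive rational functions of SPD M-matrices}\label{s2}

Throughout, $\alpha\in(0,1)$ and the integer $q\ge0$ are fixed, $\kappa>1$,
$\lambda=1/\kappa$, and $0<\eps<1$. The degree of a rational function is the
number of its poles on the Riemann sphere, counted with multiplicity. A
conjugate pair counts as two distinct poles.

\begin{definition}
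A real rational function $R$ is \emph{positive} if it has no poles in
$(0,1]$ and $R(\calA)\ge0$ entrywise for all normalized SPD M-matrices
$\calA$, of all orders. The number $n_q^+(\kappa,\eps)$ is the least degree
of a positive $R$ with at most $q$ distinct poles in $\CC$ such that
\begin{equation}\label{err}
|t^\alpha R(t)-1|\le\eps,\qquad \lambda\le t\le1 .
\end{equation}
\end{definition}

Let $[f]_m$ be the coefficient of $(1-t)^m$ in the Taylor series of $f$ at
$t=1$. We write $f\ll g$ if $|[f]_m|\le[g]_m$ for all $m$. This relation is
preserved by sums and products. It holds whenever $f$ and $g$ are Laplace
transforms of densities with $|\hat f|\le\hat g$. Put $\Delta(t)=1-|1-t|$.
The next statement is essentially contained in \cite{MW}.

\begin{proposition}\label{char}
Let $R$ be a real rational function.
\begin{itemize}
\item[(a)] If $R$ has no poles in $[\lambda,1]$ and $R(\calA)\ge0$ for all
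tridiagonal SPD M-matrices with spectrum in $[\lambda,1]$, then $0\ll R$.
\item[(b)] If $R$ has no poles in $[t_0,1]$ and $0\ll R$, then $R$ is
nonincreasing on $[t_0,1]$, and $|R(t)|\le R(\Delta(t))$ in the complex disc
$\Delta(t)\ge t_0$.
\item[(c)] If $R$ has no poles in $(0,1]$ and $0\ll R$, then $R$ is positive.
\end{itemize}
\end{proposition}

\begin{proof}
For $\calA=I-\delta\operatorname{tridiag}(1,2,1)$ of order $m+1$, the entry
$(1,m+1)$ of $R(\calA)$ is $\delta^m[R]_m+O(\delta^{m+1})$. Letting
$\delta\downarrow0$ gives (a). In (b), Pringsheim's theorem shows that the
Taylor series converges in the closed disc, and both claims follow. In (c),
we have $I-\calA\ge0$ and $R(\calA)=\sum_m[R]_m(I-\calA)^m$.
\end{proof}

All our approximations come from the usual interpolation formula for Markov
functions. Recall that
\[
t^{-\alpha}=\int_0^\infty\frac{d\mu(s)}{t+s},\qquad
d\mu(s)=\frac{\sin\pi\alpha}{\pi}\,s^{-\alpha}ds .
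\]
For an interval $J\subset[0,\infty)$ and a real rational function $W$ with
$\inf_{s\in J}|W(-s)|>0$, set
\begin{equation}\label{interp}
R_{W,J}(t)=\int_J\Bigl(1-\frac{W(t)}{W(-s)}\Bigr)\frac{d\mu(s)}{t+s}.
\end{equation}
For almost every $s$, the integrand lies in the finite-dimensional space of
rational functions whose poles are among those of $W$, with at most the same
orders. Hence so does $R_{W,J}$. If the intervals $J_i$ partition
$[0,\infty)$ and $R=\sum_iR_{W_i,J_i}$, then
\begin{equation}\label{interperr}
|t^\alpha R(t)-1|\le\max_i\frac{|W_i(t)|}{\inf_{s\in J_i}|W_i(-s)|},
\qquad t>0 .
\end{equation}

To verify positivity at a repeated pole $-\sigma<0$, we use squares of the
Hermite polynomials $H_m$. Put
\[
y=\frac{\sigma-t}{\sigma+t},\qquad
\psi_m(t)=\int_0^\infty e^{-(t+\sigma)v}\,
\frac{H_m(\sqrt{\sigma v})^2}{2^m m!}\,dv,\qquad
\Psi_N=\sum_{m=0}^N\psi_m .
\]
Clearly $0\ll\psi_m$. Part (a) below is a quantitative variant of the known
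positivity of alternating Laguerre sums; compare \cite{AG}.

\begin{lemma}\label{hermite}
\begin{itemize}
\item[(a)] For $\xi\ge1$ there are numbers $g_k\in[\xi^k/(k+1),\,\xi^k]$
such that
\[
\frac{(1+\xi)\xi^i-(1+y)y^i}{(\xi-y)(t+\sigma)}
=\sum_{m=0}^ig_{i-m}\psi_m(t),\qquad i\ge0 .
\]
\item[(b)] $(s-\sigma)\Psi_N(t)/(t+s)\ll\Psi_N(t)$ for $s\ge\sigma$.
\item[(c)] $y^j/(t+s)\ll2\Psi_N(t)$ for $s\ge\sigma$ and $0\le j\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
Mehler's formula states that
\[
\mathcal M(r,v):=\sum_m\frac{H_m(\sqrt v)^2}{2^mm!}\,r^m
=\frac{e^{2vr/(1+r)}}{\sqrt{1-r^2}},\qquad 0\le r<1 .
\]
Taking Laplace transforms gives
\begin{equation}\label{gen}
\sum_m\psi_mr^m=\frac{1+r}{\sqrt{1-r^2}}\cdot\frac1{(t+\sigma)(1-yr)} .
\end{equation}

(a) The left-hand sides have the generating function
$(1+r)/((t+\sigma)(1-\xi r)(1-yr))$. Thus the identity holds with
\[
\sum_kg_kr^k=\frac{1-r}{1-\xi r}\cdot\frac{1+r}{\sqrt{1-r^2}} .
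\]
The first factor has nonnegative coefficients, with partial sums $\xi^k$.
The $k$th coefficient of the second is $4^{-j}\binom{2j}j\in[1/(k+1),1]$,
where $j=\lfloor k/2\rfloor$. The bounds follow.

(b) The polynomials $K_N(v)=\sum_{m\le N}H_m(\sqrt v)^2/(2^mm!)$ are
nondecreasing for $v\ge0$, since their derivatives have the generating
function $2r\mathcal M/(1-r^2)$. The density of $(s-\sigma)\Psi_N/(t+s)$
is therefore
\[
e^{-\sigma v}\int_0^vK_N(\sigma(v-v'))\,(s-\sigma)e^{-(s-\sigma)v'}dv'
\le e^{-\sigma v}K_N(\sigma v),
\]
and the right-hand side is the density of $\Psi_N$.

(c) The coefficients of $(1-r)/\sqrt{1-r^2}$ have modulus at most $1$. So
\eqref{gen} gives $y^j/(t+\sigma)\ll\Psi_N$. Multiply by
$1-(s-\sigma)/(t+s)$ and use (b).
\end{proof}

\begin{example}
The function
$\psi_2=\frac12(t+\sigma)^{-1}-2\sigma(t+\sigma)^{-2}
+4\sigma^2(t+\sigma)^{-3}$
is positive, although one of its partial fractions is negative.
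Proposition~\ref{compare} will show that optimal approximations with
$q\ge1$ cannot avoid such cancellation.
\end{example}

\section{Analysis of two extremal problems}\label{s3}

We use two standard facts of potential theory; see \cite{Hor,Ran,ST}. The
constant $-\infty$ is regarded as subharmonic.

\begin{itemize}
\item[(F1)] Let $L_j\to\infty$. Suppose that, near each compact subset of a
domain, the functions $f_j$ are eventually holomorphic and
$L_j^{-1}\log|f_j|$ is uniformly bounded above. We call the upper
semicontinuous regularization $u$ of $\limsup L_j^{-1}\log|f_j|$ the
\emph{growth function} of $(f_j)$. It is subharmonic, and it equals the
upper limit outside a polar set. By Hartogs' lemma,
$\limsup L_j^{-1}\log\max_E|f_j|\le\max_Eu$ for compact $E$.

Consequently, by Cauchy's estimate, the growth function of $(f_j')$ is at
most $u$. Also, if eventually $|f_j|\le e^{-L_j}$ on a segment, then
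$u\le-1$ on the whole segment, because a segment with a polar set removed is
non-thin at every point of the segment.

\item[(F2)] Let $p(x)=\int\log|x-\xi|\,d\nu(\xi)$, where $\nu$ is a
probability measure on $|\xi|\le r$, symmetric about the real axis. There
are real monic polynomials $P_d$ of degree $d$, with zeros in this disc,
such that $\limsup d^{-1}\log\max_E|P_d|\le\max_Ep$ for compact $E$, and
$d^{-1}\log|P_d|\to p$ locally uniformly in $|x|>r$. It suffices to let the
normalized zero counting measures converge weakly to $\nu$.
\end{itemize}

We write $\|Q\|_1$ for the sum of the moduli of the coefficients of a
polynomial $Q$.

The first problem governs the lower end of the spectrum. For $0<\rho<1$, let
$\omega_\rho$ be the harmonic measure of the slit $[0,\rho]$ in the unit
disc, extended by $1$ on the slit. Put
\[
k=\frac{1-\rho}{1+\rho},\qquad
\mathbf K(k)=\int_0^1\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}},\qquad
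c(\rho)=2k\,\mathbf K(k).
\]
The map $\zeta=(1-x)/(1+x)$ takes the slit disc to the right half-plane slit
along $[k,1]$. The Schwarz--Christoffel map of a quadrant onto a rectangle
then gives
\begin{equation}\label{omega}
\omega_\rho(x)=\frac1{\mathbf K(k)}\re\int_0^{\zeta/k}
\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}}
=\frac{\re(1-x)}{c(\rho)}+O(|1-x|^2).
\end{equation}
Note that $c(e^{-h})/h\to\pi/2$ as $h\downarrow0$.

\begin{lemma}\label{end}
Let $u$ be subharmonic in $\CC$ and $a\ge0$.
\begin{itemize}
\item[(a)] If $u(x)\le a\log^+|x|$, $u\le-1$ on $[0,\rho]$, and
$a<1/c(\rho)$, then $u<0$ on $[0,1]$.
\item[(b)] If $u(z)\le a(-\re z)_+$, $u\le-1$ on $[1,\infty)$, and
$a<2/\pi$, then $u<0$ on $[0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), the maximum principle gives $u\le-\omega_\rho<0$ in the open disc.
By \eqref{omega}, the mean of $u$ over $|x-1|=\delta$ is at most
$(a-1/c(\rho))\delta/\pi+O(\delta^2)$. Hence $u(1)<0$. In (b), we have
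$u(z)\le-\frac2\pi\re\arcsin z$ for $\re z>0$, and we take means over small
circles about $0$.
\end{proof}

\begin{lemma}\label{polyQ}
If $0<c<c(\rho)$, there is $\delta>0$ such that, for all large integers $D$,
some real polynomial $Q$ of degree less than $D$ satisfies
\[
\|Q\|_1\le e^{-\delta D},\qquad |x^D-Q(x)|\le e^{-cD}\quad(0\le x\le\rho).
\]
\end{lemma}

\begin{proof}
Choose $r\in(\rho,1)$ with $c_1:=c(\rho/r)>c$. The function
$\omega_{\rho/r}$ is the Green potential of a positive measure on its slit.
Its inner normal derivative on the unit circle is thus an integral of
Poisson kernels, each of which is largest at $x=1$. By \eqref{omega}, this
derivative is at most $1/c_1$. It follows that
\[
p(x)=\log r-c_1\omega_{\rho/r}(x/r)\quad(|x|\le r),\qquad
p(x)=\log|x|\quad(|x|\ge r)
\]
is subharmonic, and it is a potential as in (F2).

Fix $\theta\in(c/c_1,1)$ and $r_1\in(r,1)$, and let
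$d=\lfloor\theta D\rfloor$. The remainder of $x^D$ on division by $P_d$ is
\[
Q(x)=\frac1{2\pi i}\int_{|\xi|=r_1}
\Bigl(1-\frac{P_d(x)}{P_d(\xi)}\Bigr)\frac{\xi^D\,d\xi}{\xi-x}.
\]
By (F2), $|x^D-Q(x)|\le e^{-c_1d+o(D)}$ on $[0,\rho]$, and
$|Q|\le r_1^{D-d}e^{o(D)}$ on the unit circle. Cauchy's estimate now bounds
$\|Q\|_1$.
\end{proof}

The second problem governs the gap between two consecutive shifts. Its
critical value is
\[
a_*=2\vartheta/\pi .
\]

\begin{lemma}\label{gap}
Consider subharmonic functions $u$ in $\CC$ such that
\begin{equation}\label{class}
u(w)\le a(-\re w)_+\quad(w\in\CC),\qquad u\le-1\quad\text{on }[1,\infty).
\end{equation}
\begin{itemize}
\item[(a)] If $0\le a<a_*$, every such $u$ is negative on $[-1,1]$.
\item[(b)] If $a=a_*$, there is such a function $U$, continuous and
symmetric about the real axis, with $U(-1)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta=\sin\varphi/\vartheta$, so that $a_*(1+\beta)=2/\pi$. For
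$\re\zeta>0$ put
\[
S=\sqrt{1+\zeta^2},\qquad w(\zeta)=\frac{1+\beta}S-\beta S,\qquad
\omega(\zeta)=\frac2\pi\re\arctan\frac1\zeta .
\]
The map $\zeta\mapsto S$ is conformal onto the right half-plane slit along
$(0,1]$, and $S\mapsto w$ is a Joukowski map. So $w(\zeta)$ is conformal onto
\[
\Omega=\CC\setminus\bigl([1,\infty)\cup\{iv:|v|\ge v_0\}\bigr),\qquad
v_0=2\sqrt{\beta(1+\beta)} .
\]
The boundary segment $(-i,i)$, where $\omega=1$, goes to $[1,\infty)$. The
two remaining rays, where $\omega=0$, go to the vertical slits. The sign of
$\re w$ is that of $1+\beta-\beta|S|^2$. Since $\re(S/\zeta)>0$ and
$S^2-\zeta^2=1$, we have $|S-\zeta|\le1$. Finally, $w$ decreases from $1$
along the positive axis, and
\begin{equation}\label{dottie}
w(\cot\varphi)=-1,\qquad
a_*\beta\cot\varphi=\frac2\pi\cos\varphi=\frac2\pi\varphi
=\omega(\cot\varphi).
\end{equation}

(a) As $-\re w\le\beta\re S$, the subharmonic function
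$u(w(\zeta))-a\beta\re\zeta+\omega(\zeta)$ is bounded above. Its upper
limits on the imaginary axis are nonpositive, except possibly at $\pm i$.
The extended maximum principle gives
$u(w(\zeta))\le a\beta\re\zeta-\omega(\zeta)$. The right-hand side increases
along the positive axis, and it is negative at $\cot\varphi$ by
\eqref{dottie}.

(b) Define $U(w(\zeta))=a_*\beta\re\zeta-\omega(\zeta)$. Then $U(-1)=0$, and
$U$ is harmonic in $\Omega$. It extends continuously by $-1$ on $[1,\infty)$
and by $0$ on the vertical slits. Differentiation gives
\begin{equation}\label{grad}
\frac{\partial U}{\partial\re w}-i\frac{\partial U}{\partial\im w}
=-a_*\frac S\zeta .
\end{equation}
The sub-mean inequality holds on $[1,\infty)$ because $U\ge-1$. On a
vertical slit $S$ is imaginary and $S/\zeta=|S|/\sqrt{1+|S|^2}$. The value
of $|S|$ is larger on the left side than on the right. Hence
$\partial U/\partial\re w$ jumps upward across the slit. The tips $\pm iv_0$
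are removable, so $U$ is subharmonic in $\CC$.

For $w\in(0,iv_0)$ we have $\im\zeta<0$, and thus
$\im(S/\zeta)=\im\sqrt{1+\zeta^{-2}}>0$. By \eqref{grad}, $U$ increases to
$0$ along this segment. So $U\le0$ on the whole imaginary axis. In the right
half-plane $S$ is bounded, and so is $U$. In the left half-plane $1/S$ is
bounded, and so is
\[
U+a_*\re w=a_*\beta\re(\zeta-S)+\tfrac2\pi\re(1/S)-\omega .
\]
The maximum principle in the two half-planes gives \eqref{class}.
\end{proof}

\begin{lemma}\label{polyP}
If $a>a_*$, there are $h,\delta>0$ such that, for all large $L$, some real
polynomial $P$ of degree at most $aL/h$ satisfies
\[
\|P\|_1\le e^{-\delta L},\qquad |P(x)|\le e^{-L}\quad(0\le x\le e^{-h}),
\qquad P(x)\ge x\quad(x\ge e^h).
\]
\end{lemma}

\begin{proof}
The function
\[
V(w)=(-\re w)_+-\re\sqrt{1+|\re w|+i\im w}+\tfrac34
\]
is harmonic off the imaginary axis. At $w=iv$ its horizontal derivative
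jumps by $1-\re(1+iv)^{-1/2}\ge0$, so $V$ is subharmonic. Also $V(-1)>1/4$
and
\[
V(w)\le(-\re w)_++\tfrac34-\max\bigl\{1,\sqrt{|\im w|/2}\bigr\}.
\]
Fix $0<\eta<a-a_*$. With $U$ from Lemma~\ref{gap}, put
\[
u(x)=\max\{U(w)+\eta V(w):\ e^{-hw}=x\},\qquad B=(a_*+\eta)/h .
\]
Locally only finitely many branches matter, so $u$ is continuous and
subharmonic for $x\ne0$. For small $h$,
\begin{equation}\label{three}
u(x)\le B\log^+|x|-\tfrac\eta4,\qquad
u\le-1-\tfrac\eta4\ \text{ on }(0,e^{-h}],\qquad u(e^h)\ge\tfrac\eta4 .
\end{equation}
In the middle inequality, the real branch is controlled by \eqref{class},
and the others are at most $\eta(3/4-\sqrt{\pi/h})$. The function $u$
extends subharmonically to $0$. By non-thinness, the middle inequality
holds there too.

In $|x|>1$, replace $u$ by $B\log|x|$ plus the Poisson integral of its
values on the unit circle. This does not decrease $u$, and it preserves
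subharmonicity and \eqref{three}. Now $u=Bp+c_0$, with $p$ as in (F2) and
$r=1$. Take $d=\lceil BL\rceil$ and $P(x)=e^{c_0d/B}xP_d(x)$. For large $L$,
(F2) and \eqref{three} give the first two bounds, with $\delta=\eta/8$, and
$P(e^h)\ge e^h$. As the zeros of $P_d$ lie in the closed unit disc,
$P(x)/x$ increases for $x>1$.
\end{proof}

\section{Lower bounds for positive approximations}\label{s4}

In this section we consider sequences of real rational functions $R$ and of
numbers $\kappa$ and $L$ such that
\begin{equation}\label{seq}
L\to\infty,\qquad 0\ll R,\qquad
|t^\alpha R(t)-1|\le e^{-L}\quad(\lambda\le t\le1).
\end{equation}
We omit the index and pass to subsequences whenever a limit is needed.
Proposition~\ref{char} gives
\begin{equation}\label{disc}
|R(t)|\le2\Delta(t)^{-\alpha}\qquad\text{if }\Delta(t)\ge\lambda .
\end{equation}
For a scale $\tau>0$, which may vary along the sequence, put
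\[
f(z)=\tau^\alpha R(\tau z),\qquad
F(z)=zf'(z)+\alpha f(z)=z^{1-\alpha}\bigl(z^\alpha f(z)-1\bigr)' .
\]
The function $F$ measures the error, but it has no branch point. Suppose
that $f$ has a growth function. By (F1), the growth function $u$ of $F$ is
at most that of $f$. Moreover, $u\le-1$ on every segment of $(0,\infty)$ on
which eventually $\tau z\in[\lambda,1]$.

\begin{lemma}\label{obst}
Assume \eqref{seq}.
\begin{itemize}
\item[(a)] Let $\tau=\lambda$, let $R$ have no poles in $[0,1]$, and let $f$
have a growth function in $\CC$. Let $t_*$ be the least $t\in[0,\lambda]$
with $\lambda^\alpha R(t)\le L$, and let $t_*/\lambda\to z_*$. Then $u$
cannot be negative on all of $[z_*,1]$.
\item[(b)] Let $\tau\to0$ and $\tau/\lambda\to\infty$. If $f$ has a growth
function in $\CC\setminus\{0\}$ that is at most $(-\re(az+b/z))_+$, where
$a,b\ge0$, then $2\sqrt{ab}\ge a_*$.
\end{itemize}
\end{lemma}

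\begin{proof}
(a) Otherwise $F\to0$ uniformly in a neighbourhood of $[z_*,1]$. For
$z\ge0$ in an interval around $[z_*,1]$ we then have, uniformly,
\[
z^\alpha f(z)=f(1)-\int_z^1\xi^{\alpha-1}F(\xi)\,d\xi\to1 .
\]
In particular $z_*>0$, since the left-hand side vanishes at $z=0$. But then
$t_*>0$ eventually, and $f(t_*/\lambda)=L\to\infty$. This contradicts the
same formula.

(b) Suppose that $2\sqrt{ab}<a_*$. By enlarging $a$ and $b$ slightly, we may
assume that both are positive. Put $r=\sqrt{b/a}$. As a function of
$w=(z+1/z)/2$, the quantity $\max\{u(rz),u(r/z)\}$ is subharmonic in $\CC$.
It satisfies \eqref{class} with the constant $2\sqrt{ab}$. By
Lemma~\ref{gap}(a), $u<0$ on $|z|=r$, so $F\to0$ uniformly there. However,
integration once around this circle, starting at $r$, gives
\[
\int z^{\alpha-1}F(z)\,dz=(e^{2\pi i\alpha}-1)\,r^\alpha f(r)
\to e^{2\pi i\alpha}-1\ne0 .\qedhere
\]
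\end{proof}

We shall also use the Bernstein--Walsh inequality. Let a rational function
$V$ have poles $-d_i$ of orders at most $n_i$, all outside the disc
$|1-t|\le r$, and let $|V|\le M$ on the boundary. The maximum principle gives
\begin{equation}\label{BW}
\log|V(t)|\le\log M+\sum_in_iG_i(t),\qquad
G_i(t)=\log^+\Bigl|\frac{r^2-(1+\bar d_i)(1-t)}{r(t+d_i)}\Bigr| .
\end{equation}
Expanding the squared modulus and using $\log(1+v)\le v$, we get
\begin{equation}\label{green}
G_i(t)\le\frac{(|1-t|^2-r^2)_+}{2r^2}\,E_i(t),\qquad
E_i(t)=\frac{|1+d_i|^2-r^2}{|t+d_i|^2}.
\end{equation}
For $d_i=\infty$ these hold with $G_i=\log^+(|1-t|/r)$ and $E_i=1$.

\begin{proposition}\label{lower}
Assume \eqref{seq} and let $n=\deg R$.
\begin{itemize}
\item[(a)] If $\kappa$ is fixed and the $R$ are polynomials, then
$\liminf n/L\ge1/c(1-\lambda)$.
\item[(b)] If $\kappa\to\infty$ and each $R$ has at most $q$ distinct finite
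poles, then $\liminf n/(\kappa^{1/(2q+1)}L)\ge\gamma_q$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Suppose that $n/L\to a<1/c(1-\lambda)$. Use the notation of
Lemma~\ref{obst}(a), and put $x=1-\lambda z$ and $r_*=1-\lambda z_*$. We have
$\lambda^\alpha|R|\le L$ on $|x|=1-t_*$. So \eqref{BW} gives
$u\le a\log^+(|x|/r_*)$. Also $u\le-1$ for $0\le x/r_*\le1-\lambda$. By
Lemma~\ref{end}(a), $u<0$ for $0\le x\le r_*$. This contradicts
Lemma~\ref{obst}(a).

(b) Put $\Lambda=\kappa^{1/(2q+1)}$ and suppose that
$n/(\Lambda L)\to\nu<\infty$. List the poles as $-d_1,\dots,-d_{q+1}$, with
$|d_1|\le\dots\le|d_q|$ and $d_{q+1}=\infty$, and let $n_i$ be their orders.
If necessary, fill the list with negative points of order zero. Define
$\sigma_i$ by
\[
\frac2{\sigma_i}=1+\frac2{\max\{|d_i|,\lambda\}},\qquad\text{so that}\quad
\tfrac23\lambda\le\sigma_1\le\dots\le\sigma_{q+1}=2 .
\]
For $1-\lambda\le r\le1$, the numerator of $E_i$ is at most
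$|d_i|^2+2|d_i|+2\lambda$. Hence, as $t\to0$,
\begin{equation}\label{E}
E_i(t)\le
\begin{cases}
(2+o(1))/\sigma_i&\text{if }|t|+\lambda=o(\sigma_i),\\
(2+o(1))(\sigma_i+\lambda)/|t|^2&\text{if }\sigma_i=o(|t|).
\end{cases}
\end{equation}
We may assume that $n_i/(\Lambda L)\to\nu_i$ and that, in $[0,\infty]$,
\begin{equation}\label{ratios}
\frac{\sigma_1}{\lambda\Lambda}\to X_0,\qquad
\frac{\sigma_{j+1}}{\sigma_j\Lambda^2}\to X_j\quad(1\le j\le q).
\end{equation}
The product of the $q+1$ ratios in \eqref{ratios} equals $2$.

\emph{Step 1: the end of the spectrum.} Suppose that $X_0>0$. Then
$\sigma_1/\lambda\to\infty$, so $R$ has no poles in $[0,1]$. Take
$\tau=\lambda$ and apply \eqref{BW}--\eqref{E} with $r=1-t_*$. The growth
function of $f$ is at most $a_0(z_*-\re z)_+$, where $a_0$ is the finite
limit below. Lemma~\ref{end}(b), applied to $u(z_*+\cdot)$, and
Lemma~\ref{obst}(a) give
\begin{equation}\label{c0}
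a_0:=\lim\frac\lambda L\sum_i\frac{2n_i}{\sigma_i}\ge\frac2\pi .
\end{equation}

\emph{Step 2: a gap between poles.} Suppose that $X_j>0$, where
$1\le j\le q$, and take $\tau=\sqrt{\sigma_j\sigma_{j+1}}$. Then
$\sigma_j/\tau=\tau/\sigma_{j+1}=O(1/\Lambda)$. So $\tau\to0$,
$\tau/\lambda\to\infty$, and the limits
\[
a_j=\lim\frac\tau L\sum_{i>j}\frac{2n_i}{\sigma_i},\qquad
b_j=\lim\frac1{\tau L}\sum_{i\le j}2n_i(\sigma_i+\lambda)
\]
are finite. We claim that
\begin{equation}\label{cj}
2\sqrt{a_jb_j}\ge a_* .
\end{equation}
Take $r=1-\lambda$. By \eqref{green} and \eqref{E}, uniformly for
$\Lambda^{-1/2}\le|z|\le\Lambda^{1/2}$,
\begin{equation}\label{sum}
\sum_in_iG_i(\tau z)\le L\,\frac{(\lambda-\Delta(\tau z))_+}{\tau}
\Bigl(a_j+o(1)+\frac{b_j+o(1)}{|z|^2}\Bigr).
\end{equation}
On the circle $\Delta(\tau z)=\lambda$, \eqref{disc} gives $|f|\le2\kappa$.
This is not enough when $L=O(\log\kappa)$, so we introduce a weight. Let
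\[
V(z)=f(z)\Bigl(\frac z{(1+z)^2}\Bigr)^p,\qquad p=4(2q+1),
\]
and let $M=|V(z_0)|$ be the maximum of $|V|$ on that circle. We show that
$M=O(L)$.

Put $m_0=\min\{|z_0|,1/|z_0|\}$. For $\re z\ge0$ we have
$|z|/|1+z|^2\le\min\{|z|,1/|z|\}$. So $M\le2$ if $m_0\le\Lambda^{-1/4}$.
Otherwise let $\delta=m_0^2/L$. In the disc $|z-z_0|\le\delta$, the
right-hand side of \eqref{sum} is $O(1)$. By \eqref{green}, so is the Green
function of the additional pole $t=-\tau$. Thus $|V|=O(M)$ in this disc, by
\eqref{BW}. Cauchy's estimate gives a constant $c\in(0,1)$ with $|V|\ge M/2$
for $|z-z_0|\le c\delta$. This smaller disc contains a point $z_1$ with
$\Delta(\tau z_1)=\lambda+c\delta\tau$. By \eqref{disc},
\[
M/2\le|V(z_1)|\le2(c\delta)^{-\alpha}(2m_0)^p=O(L).
\]

Now apply \eqref{BW} to $V$ on a compact subset of $\CC\setminus\{0\}$.
There the Green function of the additional pole is at most
$\log^+(C/|1+z|)$, and its singularity cancels when we divide by the weight.
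Also $(\lambda-\Delta(\tau z))/\tau\to-\re z$. By \eqref{sum}, the growth
function of $f$ is at most $(-\re(a_jz+b_j/z))_+$. Lemma~\ref{obst}(b)
proves \eqref{cj}.

\emph{Step 3: multiplication of the inequalities.} If $X_0=\infty$, then
$a_0=0$. If $X_j=\infty$ for some $j\ge1$, then $a_j=b_j=0$. Both cases are
excluded by \eqref{c0} and \eqref{cj}. So all the limits in \eqref{ratios}
are finite. Their product is $2$, so all are positive. In particular
$\lambda=o(\sigma_1)$ and $\sigma_j=o(\sigma_{j+1})$, which gives
\[
a_0=\frac{2\nu_1}{X_0},\qquad a_j=\frac{2\nu_{j+1}}{\sqrt{X_j}},\qquad
b_j=\frac{2\nu_j}{\sqrt{X_j}} .
\]
Hence $X_0\le\pi\nu_1$ and $X_j\le16\nu_j\nu_{j+1}/a_*^2$. Since
$\sum\nu_i=\nu$, the arithmetic-geometric mean inequality yields
\[
2\le\pi\Bigl(\frac4{a_*}\Bigr)^{2q}\nu_1^2\cdots\nu_q^2\,\nu_{q+1}
\le\pi\Bigl(\frac8{a_*}\Bigr)^{2q}\Bigl(\frac\nu{2q+1}\Bigr)^{2q+1}.
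\]
This is equivalent to $\nu\ge\gamma_q$.
\end{proof}

\section{Construction of asymptotically optimal positive
approximations}\label{s5}

The preceding results can now be assembled into the main theorem.

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] For every integer $q\ge0$ and every $\eta\in(0,1)$ there are
$\kappa_0>1$, $\eps_0\in(0,1)$ and $C\ge0$ such that, for
$\kappa\ge\kappa_0$ and $0<\eps\le\eps_0$,
\[
(1-\eta)\log\frac1\eps\le
\frac{n_q^+(\kappa,\eps)}{\gamma_q\,\kappa^{1/(2q+1)}}
\le(1+\eta)\Bigl(\log\frac1\eps+C\log\kappa\Bigr).
\]
The upper bound is attained with all finite poles on the negative real axis.
For $q=0$ one can take $C=0$.
\item[(b)] For every $\kappa>1$,
\[
\lim_{\eps\to0}\frac{\log(1/\eps)}{n_0^+(\kappa,\eps)}=2k\,\mathbf K(k),
\qquad k=\frac1{2\kappa-1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds on the degree follow from Propositions~\ref{char}(a)
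and~\ref{lower}. It remains to construct the approximations.

\emph{Step 1: polynomials.} Let $T(x)=\sum T_ix^i$ be a real monic
polynomial whose other coefficients have moduli summing to at most $1/2$.
For $\xi=1+s\ge1$ we have $T(\xi)\ge1/2$. The coefficient of $x^m$ in
$(T(\xi)-T(x))/(\xi-x)$ is $\sum_{i>m}T_i\xi^{i-m-1}\ge0$. So for
$W(t)=T(1-t)$ the polynomial $R_{W,[0,\infty)}$ is positive. By
\eqref{interperr}, its relative error is at most $2\max_{[0,1-\lambda]}|T|$.
Taking $T=x^D-Q$ from Lemma~\ref{polyQ}, with $\rho=1-\lambda$, proves (b).

For (a), fix $\chi>1$ with $\chi^2<1+\eta$. Choose $h_0>0$ so small that
\[
c:=\frac{\pi h_0}{2\chi}<\min\{1,c(e^{-h_0})\}.
\]
Given a large $L$, let $D=\lceil\chi L/c\rceil$ and take $Q$ from
Lemma~\ref{polyQ}, with $\rho=e^{-h_0}$. If $q=0$, we use $L=\log(1/\eps)$,
$M_0=\lceil h_0\kappa\rceil$ and $T(x)=x^{M_0D}-Q(x^{M_0})$. The error is at
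most $2e^{-\chi L}\le\eps$, and the degree is at most
$(\chi^2+o(1))\frac2\pi\kappa L$, as required.

\emph{Step 2: the shifts.} Let $q\ge1$. Take $h$ and $P$ from
Lemma~\ref{polyP}, with $a=\chi a_*$. There is $\delta>0$, independent of
$\kappa$ and $L$, such that $\|P\|_1,\|Q\|_1\le e^{-\delta L}$. Put
$C=20/\delta$ and $L=\log(1/\eps)+C\log\kappa$. Below, $\kappa$ is large,
and all $o(\cdot)$ terms refer to $\kappa\to\infty$, uniformly in $\eps$. Set
\[
\Theta=\Bigl(\frac{8\kappa}\vartheta\Bigr)^{1/(2q+1)},\qquad
\sigma_j=4\Theta^{-2(q+1-j)}\quad(1\le j\le q),\qquad
n_*=\frac{a_*\Theta L}8 .
\]
Write $\sigma=\sigma_1$ and $y=(\sigma-t)/(\sigma+t)$. Then
$\sigma/\lambda=\vartheta\Theta/2$ and
$(2q+1)n_*=\gamma_q\kappa^{1/(2q+1)}L$. The approximation is
\[
R=R_0+R_1,\qquad R_0=R_{W_0,[0,\sigma)},\qquad R_1=R_{W_1,[\sigma,\infty)},
\]
with $W_0$ and $W_1$ defined as follows.

Let $M_0=\lceil h_0\sigma/(2\lambda)\rceil$, $N_0=M_0D$,
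$\ell=\lceil2L\rceil$ and $N=N_0+\ell$. Both $N_0$ and $N$ equal
$(2\chi^2+o(1))n_*$. Put
\[
W_0(t)=T(y),\qquad
T(y)=\Bigl(\frac{1+y}2\Bigr)^\ell\bigl(y^{N_0}-Q(y^{M_0})\bigr).
\]
Next, let $M=\lceil h\Theta^2/(8(\Theta-2))\rceil$ and
\[
W_1(t)=P(Y(t)),\qquad
Y(t)=(1-t)^M\prod_{j=1}^q\Bigl(\frac{\sigma_j-t}{\sigma_j+t}\Bigr)^{2M}.
\]
We have $M\deg P\le(\chi+o(1))n_*$, so $2M\deg P\le N_0$. The pole of $R$ at
$-\sigma$ thus has order at most $N$. The other finite poles have order at
most $2M\deg P$, and the pole at infinity has order at most $M\deg P$.
Therefore $\deg R\le(\chi^2+o(1))(2q+1)n_*$.

\emph{Step 3: accuracy.} For $\lambda\le t\le\sigma$ we have
$0\le y\le e^{-2\lambda/\sigma}$, so $y^{M_0}\in[0,e^{-h_0}]$ and
$|W_0|\le e^{-L}$. For $t\ge\sigma$ we have $-1\le y\le0$, so
$|W_0|\le2^{1-\ell}\le2e^{-L}$. For $0\le s<\sigma$ we have $W_0(-s)\ge1/2$.

To estimate $Y(-s)$, use
$\log|(\sigma_j+s)/(\sigma_j-s)|\ge2\min\{s/\sigma_j,\sigma_j/s\}$ and
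$\log(1+s)\ge s/(1+s)$. They give
\[
\frac{\log Y(-s)}M\ge
\begin{cases}
4\lambda/\sigma\ge8/\Theta,&\lambda\le s\le\sigma,\\
4\sigma_j/s+4s/\sigma_{j+1}\ge8/\Theta,&\sigma_j\le s\le\sigma_{j+1},\ j<q,\\
4\sigma_q/s+s/(1+s)\ge8/\Theta-16/\Theta^2,&s\ge\sigma_q .
\end{cases}
\]
Hence $Y(-s)\ge e^h$ for $s\ge\lambda$, and
$0\le Y(t)\le1/Y(-t)\le e^{-h}$ for $\lambda\le t\le1$. By
Lemma~\ref{polyP},
\begin{equation}\label{W1}
|W_1(t)|\le e^{-L}\quad(\lambda\le t\le1),\qquad
W_1(-s)\ge Y(-s)\ge1+s\quad(s\ge\sigma).
\end{equation}
By \eqref{interperr}, the relative error on $[\lambda,1]$ is at most
$4e^{-L}\le\eps$.

\emph{Step 4: $R_0$ is positive with a margin.} Write $\Psi=\Psi_{N_0}$. For
$0\le s<\sigma$ and $\xi=(\sigma+s)/(\sigma-s)$, the integrand of $R_0$ is
\begin{equation}\label{integrand}
\frac{2\sigma}{(\sigma-s)T(\xi)}\cdot
\frac{T(\xi)-T(y)}{(\xi-y)(t+\sigma)} .
\end{equation}
The polynomial $2T$ is a convex combination of the polynomials
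$(1+y)y^i(y^{N_0}-Q(y^{M_0}))$, $0\le i<\ell$. Substitute one of these for
$T$ in the second factor of \eqref{integrand}, and apply
Lemma~\ref{hermite}(a). The result is a combination of the $\psi_m$ with
$m\le N_0+i$, in which the coefficient of $\psi_m$ is at least
\[
\xi^{N_0+i-m}\Bigl(\frac1N-\|Q\|_1\Bigr)\ge\frac1{2N}.
\]
The last inequality uses $N\le\kappa L$ and the choice of $C$. So
\eqref{integrand} majorizes $\Psi/(2NT(\xi))$ for every $s\in[0,\sigma)$.
If $s\le\sigma/(4N)$, then $\xi\le1+1/N$ and $T(\xi)\le2\xi^N\le2e$.
Integrating, we find a constant $c_\alpha>0$, depending only on $\alpha$,
such that
\begin{equation}\label{margin}
c_\alpha\,\sigma N^{-2}\,\Psi\ll R_0 .
\end{equation}

\emph{Step 5: the margin absorbs the error of $R_1$.} We have
\[
R_1(t)=\int_\sigma^\infty\frac{d\mu(s)}{t+s}-W_1(t)G(t),\qquad
G(t)=\int_\sigma^\infty\frac{d\mu(s)}{W_1(-s)(t+s)} .
\]
The first integral has nonnegative Taylor coefficients. Since
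$\int_0^\infty d\mu(s)/(1+s)=1$, Lemma~\ref{hermite}(c) and \eqref{W1} give
$y^jG\ll2\Psi$ for $0\le j\le N_0$.

Write $Y=y^{2M}Z$. The function $Z$ is holomorphic in the disc
$|1-t|\le1+2\sigma$. There $\re t\ge-2\sigma$, so that
\[
\Bigl|\frac{\sigma_j-t}{\sigma_j+t}\Bigr|
\le\frac{\sigma_j+2\sigma}{\sigma_j-2\sigma}=1+O(\Theta^{-2})\quad(j\ge2),
\qquad|1-t|\le1+O(\Theta^{-2}).
\]
Since $M=O(\Theta)$ and $\deg P=O(L)$, we get $|Z^i|\le e^{o(L)}$ in this
disc for all $i\le\deg P$. By Cauchy's estimate,
$Z^i\ll e^{o(L)}/(t+2\sigma)$. Expand $W_1G=P(y^{2M}Z)G$ in the monomials of
$P$, and use Lemma~\ref{hermite}(b) with $s=2\sigma$. This gives
\begin{equation}\label{defect}
W_1G\ll\|P\|_1\,e^{o(L)}\frac{2\Psi}{t+2\sigma}
\ll e^{-\delta L/2}\sigma^{-1}\Psi .
\end{equation}
Finally, $\sigma\ge1/\kappa$ and $N\le\kappa L$, so
\[
e^{-\delta L/2}\le\kappa^{-5}e^{-\delta L/4}\le c_\alpha\sigma^2N^{-2}.
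\]
Thus \eqref{margin} and \eqref{defect} give $0\ll R$, and $R$ is positive by
Proposition~\ref{char}(c).
\end{proof}

We add three comments. First, the constructed matrices $R(\calA)$ are also
positive definite, hence doubly nonnegative as in \cite{HM}. Second, the
lower bounds use positivity only on tridiagonal matrices with spectrum in
$[\lambda,1]$. Third, the truncated binomial series of $t^{-\alpha}$ at $t=1$
is positive and has the rate $\log(\kappa/(\kappa-1))\sim1/\kappa$, while the
rate in (b) is asymptotic to $\pi/(2\kappa)$. This makes the remark on
polynomials in \cite{HM} precise: positive polynomial approximations exist,
but the Chebyshev acceleration, of order $\sqrt\kappa$, is reduced to a
factor tending to $\pi/2$.

\section{Comparisons and consequences}\label{s6}

The sufficient condition for positivity in \cite{HM} requires every partial
fraction to be nonnegative. Its natural extension to repeated shifts is the
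following. Call $R$ \emph{termwise positive of cost $n$} if it is a
nonnegative combination of products
\[
(1-t)^{k_0}\prod_{j=1}^q(t+\sigma_j)^{-k_j},\qquad 0\le k_j\le n_j,
\]
where the shifts $\sigma_j\ge0$ and the bounds $n_j$ are common to all terms,
and $n_0+\dots+n_q=n$. Part (b) below is the classical construction of
\cite{Walsh,BR}, and is included for comparison.

\begin{proposition}\label{compare}
Fix $\alpha$ and $q$, and let $\kappa$ be large and $\eps$ small.
\begin{itemize}
\item[(a)] The least cost of a termwise positive $R$ satisfying \eqref{err}
is of exact order $\kappa^{1/(q+1)}\log(1/\eps)$.
\item[(b)] Without positivity, \eqref{err} is attained with $q$ distinct
finite poles and degree $O(\kappa^{1/(4q+2)}\log(1/\eps))$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Put $\Lambda=\kappa^{1/(q+1)}$ and $L=\log(1/\eps)$. For the upper
bound, let $\sigma_0=0$ and $\sigma_j=\lambda\Lambda^j$. In \eqref{interp},
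use $W=(t+\sigma_j)^{-m}$ on $[\sigma_{j-1},\sigma_j)$ and $W=(1-t)^m$ on
$[\sigma_q,\infty)$. The integrands are
\[
\sum_{i<m}\frac{(\sigma_j-s)^i}{(t+\sigma_j)^{i+1}}\qquad\text{and}\qquad
\sum_{i<m}\frac{(1-t)^i}{(1+s)^{i+1}} .
\]
The result is termwise positive of cost at most $(q+1)m$, and its relative
error is at most $(1+1/\Lambda)^{-m}$.

For the lower bound, suppose that $n=o(\Lambda L)$ along a sequence with
$\kappa,L\to\infty$. Some interval $(s_1,s_2)\subset[\lambda,1]$ with
$s_2/s_1\ge\Lambda$ contains no shift. Choose $\tau$ with
$\tau/s_1\to\infty$ and $(1+n/L)\tau/s_2\to0$. Let $t=\tau z$, with $z$ in a
compact subset of $\CC\setminus\{0\}$. If $\sigma_j\le s_1$, then
$|t+\sigma_j|\ge|t|/2+\sigma_j$. Each of the other linear factors changes by
a factor $1+O(\tau/s_2)$ when $t$ is replaced by $|t|/2$. Summing over the
terms gives $|R(t)|\le e^{o(L)}R(|t|/2)$. So the growth function of $f$ is
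nonpositive, contrary to Lemma~\ref{obst}(b).

(b) Put $\theta=\kappa^{-1/(4q+2)}$ and
\[
\zeta=\sqrt{\frac{\lambda-t}{1-t}},\qquad
B=\prod_{j=0}^q\Bigl(\frac{\theta^{2j}+\zeta}{\theta^{2j}-\zeta}\Bigr)^{2m},
\qquad W=\frac{B+B^{-1}}2 .
\]
As $W$ is even in $\zeta$, it is rational in $t$. Its poles have order $2m$
and lie at infinity and at $q$ negative points. On $[\lambda,1]$ we have
$|W|\le1$. For $t\le0$, the number $\zeta\in[\theta^{2q+1},1)$ is within a
factor $\theta$ of some $\theta^{2j}$, so $W\ge\frac12e^{4m\theta}$. Now
apply \eqref{interperr}.
\end{proof}

Table~\ref{tab} lists the three exponents. In the range of
Theorem~\ref{main}(a), a positive method with $2q$ factorizations needs a
higher power of $\kappa$ than an unconstrained method with $q$.

\begin{table}[ht]
\centering
\caption{Exponents of $\kappa$ in the cost, and the constants \eqref{gamma}.}
\label{tab}
\medskip
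\begin{tabular}{|c|c|c|c|c|}
\hline
$q$ & unconstrained (upper bound) & positive & termwise positive
& $\gamma_q$\\ \hline
0 & 1/2  & 1   & 1   & 0.637\\
1 & 1/6  & 1/3 & 1/2 & 0.226\\
2 & 1/10 & 1/5 & 1/3 & 0.246\\
3 & 1/14 & 1/7 & 1/4 & 0.287\\ \hline
\end{tabular}
\end{table}

In the weighted norm of \cite{HM}, a bound on the number of shifts turns the
root-exponential rate into an algebraic one, whose exponent we can identify.

\begin{corollary}
Let $E_{n,q}$ be the infimum of $\sup_{0<t\le1}|t^{1-\alpha}-tR(t)|$ over
positive $R$ of degree at most $n$ with at most $q$ distinct finite poles.
There are $c,C>0$, depending on $\alpha$ and $q$, such that for $n\ge2$
\[
c\,n^{-(2q+1)(1-\alpha)}\le E_{n,q}
\le C\Bigl(\frac{\log n}n\Bigr)^{(2q+1)(1-\alpha)} .
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{main}(a) with $\eta=1/2$. A small weighted error $E$ implies
\eqref{err} with $\eps=\eps_0$ and $\lambda=(E/\eps_0)^{1/(1-\alpha)}$. This
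gives the lower bound. For the upper bound, use the construction with
$\eps=\lambda$, whose degree is $O(\kappa^{1/(2q+1)}\log\kappa)$. On
$(0,\lambda]$ the functions $W$, $W_0$ and $W_1$ are bounded by $2$, so the
relative error there is at most $4$. The weighted error is thus at most
$4\lambda^{1-\alpha}$.
\end{proof}

For nonnegative shifts, adapting $R$ to the matrix does not help in the
worst case.

\begin{corollary}
For all $\kappa$, $\eps$ and $q$ there is a tridiagonal SPD M-matrix $\calA$,
with spectrum in $[1/\kappa,1]$, that has the following property. Let $R$ be
a real rational function with at most $q$ distinct finite poles, all in
$(-\infty,0]$. If $R(\calA)\ge0$ and $\|\calA^\alpha R(\calA)-I\|_2\le\eps$,
then $\deg R\ge n_q^+(\kappa,\eps)$.
\end{corollary}

\begin{proof}
We may assume that $n=n_q^+(\kappa,\eps)-1\ge0$. The admissible functions of
degree at most $n$ are
\[
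R(t)=\frac{P(t)}{\prod_{i=1}^n(\theta_it+1-\theta_i)},
\]
where $\deg P\le n$ and $\theta\in[0,1]^n$ has at most $q$ distinct nonzero
entries. Imposing \eqref{err} at $n+1$ fixed points of $[\lambda,1]$ confines
$(P,\theta)$ to a compact set. For each tridiagonal SPD M-matrix with
spectrum in $[\lambda,1]$, the two conditions of the statement define a
closed subset of this set. A point in all these subsets would give a function
satisfying \eqref{err}, by the matrices of order one. That function would be
positive, by Proposition~\ref{char}, contrary to the choice of $n$. So
finitely many of the subsets have empty intersection. Take for $\calA$ the
direct sum of the corresponding matrices and of the $n+1$ fixed points.
\end{proof}

\section{Concluding remarks}

When every solve may use a new shift, the diagonal BURA approximations are
positive at no extra cost \cite{HM,HLMMP}. When the number $q$ of shifts is
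fixed, positivity on all normalized SPD M-matrices forces the factor
$\kappa^{1/(2q+1)}$ in the degree. The reason is that a positive
approximation is bounded in a disc in the complex plane, whereas accuracy
alone bounds it only on the spectral interval. The construction shows that,
at high accuracy, this obstruction accounts for the leading constant as
well.

Several questions remain. For $q\ge1$ we have not shown that the term
$C\log\kappa$ in Theorem~\ref{main} can be removed, so the constant is
proved sharp only when $\log(1/\eps)/\log\kappa\to\infty$. The case in which
$q$ grows with $\kappa$ is not treated. The lower bounds concern worst-case
matrices and methods that are linear in $\mathbf f$; particular
discretizations may admit smaller degrees. Finally, the construction is
asymptotic and assumes exact solves. Stable computation of such
approximations at moderate degrees requires separate study.

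\end{document}
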